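# The covering number for Mercer kernel Hilbert spaces with a product inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be a Mercer kernel on a compact metric space whose Hilbert space satisfies Moser's inequality $\|f^2\|_K\le M\|f\|_\infty\|f\|_K$. Let $A_Y$ be the Mercer matrix on a finite set $Y$, and let $\sigma_n^2$ be the largest value of its smallest eigenvalue over $n$ points. We prove that the uniform covering number $\mathcal N(\eta)$ of the unit ball satisfies

$$\Delta(\eta)\le \mathcal N(\eta)\le \Delta(c\eta),\qquad \Delta(\eta)=\max_Y\det\Big(\frac{A_Y}{|Y|\eta^2}\Big)^{1/2},$$

for some $c>0$ and all $\eta>0$ if and only if $\sigma_{Ln}\le\sigma_n/2$ for some $L$ and all $n$. Under the same two conditions a similar formula holds for Gaussian small ball probabilities. Under Moser's inequality alone, and for $0<p<2$, we have $\ln\mathcal N(\eta)=O(\eta^{-p})$ exactly when the Mercer eigenvalues are $O(n^{-2/p})$ for every probability measure. No bound on the eigenfunctions is needed. Both results on covering numbers fail if $M$ is replaced by any unbounded nondecreasing function of $\|f\|_K/\|f\|_\infty$.

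*Keywords:* Mercer kernel Hilbert spaces; Covering number; Mercer matrix; Norming sets; Moser's inequality

## 1. Introduction

Let $X$ be a compact metric space and let $K\ne0$ be a Mercer kernel on $X$, that is, a continuous, symmetric, positive semidefinite real function on $X\times X$. Write $K_x=K(\cdot,x)$. The Hilbert space $\mathcal H_K$ generated by these functions has the reproducing property $f(x)=\langle f,K_x\rangle_K$, and the inclusion $I_K:\mathcal H_K\to C(X)$ is compact (see [6]).

For a Borel probability measure $\mu$ on $X$, let $\lambda_1(\mu)\ge\lambda_2(\mu)\ge\cdots$ be the positive eigenvalues of the integral operator with kernel $K$ on $L^2_\mu$, followed by zeros if there are finitely many. The operator $\int K_x\otimes K_x\,d\mu(x)$ on $\mathcal H_K$ has the same positive eigenvalues. Put $\Lambda_n=\sup_\mu\lambda_n(\mu)$.

Let $B_R$ be the closed ball of radius $R$ about the origin of $\mathcal H_K$. We denote by $\mathcal N(\eta)$ the least number of closed balls of radius $\eta$ in $C(X)$ that cover $B_1$. Thus the covering number $\mathcal N(\overline{I_K(B_R)},\eta)$ of learning theory equals $\mathcal N(\eta/R)$. We also use the entropy numbers and the Kolmogorov widths

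$$e_n=\inf\{\eta:\mathcal N(\eta)\le2^n\},\qquad d_n=\inf_{\substack{E\subset C(X)\\ \dim E\le n}}\ \sup_{f\in B_1}\ \inf_{g\in E}\|f-g\|_\infty .$$

Bounds for $\mathcal N(\eta)$ in terms of eigenvalues were given in [23] for uniformly bounded eigenfunctions. Zhou [24,25] avoided that assumption by working with a finite knot set $Y$, its Mercer matrix $A_Y=(K(x,y))_{x,y\in Y}$, and the quantity

$$\varepsilon_K(Y)=\max_{x\in X}\operatorname{dist}\big(K_x,\operatorname{span}\{K_y:y\in Y\}\big).$$

His lower bound depends on $\|A_Y^{-1}\|$, and his upper bound on both $\|A_Y^{-1}\|$ and $\varepsilon_K(Y)$. The best values that $n$ knots can give are

$$\sigma_n=\max_{x_1,\dots,x_n\in X}\lambda_{\min}\big((K(x_i,x_j))_{i,j=1}^n\big)^{1/2},\qquad \varepsilon_n=\inf_{|Y|\le n}\varepsilon_K(Y).$$

Both sequences are nonincreasing, and $\sigma_1=\|I_K\|$.

Sheng, Wang and Li [16] carried out this program for the Legendre kernels $\sum_l a_lP_l(x)P_l(y)$, whose normalized eigenfunctions are not uniformly bounded. They estimated the Mercer matrix by Gauss quadrature and $\varepsilon_K(Y)$ by norming sets. For $a_l=(1+l)^{-\alpha}$, $\alpha>2$, their bounds for $\ln\mathcal N(\eta)$ have the orders $\eta^{-2/(\alpha+1)}$ and $\eta^{-1}\ln(1/\eta)$, and they match them only for $\eta$ in a fixed interval. Their work raises a general question: when do the Mercer matrices alone determine the covering number?

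General comparisons of uniform covering numbers with simpler quantities, such as the one in [15], lose logarithmic factors. Some loss is unavoidable. For the mixed Sobolev spaces in dimension $d\ge2$, Bilyk, Neumayer and Ullrich [1] proved that $e_n\asymp\sqrt{\lambda_n\ln n}$, although the eigenfunctions are bounded and the spaces are algebras [14]. Steinwart [19] compared interpolation and Kolmogorov widths under an assumption on the $L^2$ and $L^\infty$ entropy numbers. Mourtada [11] characterized all Gaussian small ball probabilities through covering numbers and local widths of a convex hull, which remain to be computed for a given kernel.

We answer the question for the kernels for which there is a constant $M\ge1$ such that

$$f^2\in\mathcal H_K\quad\text{and}\quad\|f^2\|_K\le M\|f\|_\infty\|f\|_K\qquad\text{for all } f\in\mathcal H_K. \tag{M}$$

This is the classical product inequality for Sobolev spaces, going back to Moser [10]. It holds with $M=2$ in Dirichlet spaces. It survives a change to an equivalent norm and passes to closed subalgebras, for example to the functions invariant under a group of symmetries. It makes no reference to a measure, a dimension or a basis. It does exclude the Gaussian kernel on a cube, since by Lemma 3.1 below it produces cut-off functions.

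Put

$$\Delta(\eta)=\max_Y\det\Big(\frac{A_Y}{|Y|\eta^2}\Big)^{1/2},$$

where $Y$ runs over the finite subsets of $X$ and the empty set contributes $1$. The maximum exists by compactness and Hadamard's inequality. Our main result is that, under (M), $\mathcal N$ and $\Delta$ agree up to a constant factor in the radius if and only if there is an integer $L\ge2$ with

$$\sigma_{Ln}\le\sigma_n/2\qquad\text{for all }n\ge1. \tag{R}$$

The model for such a formula is the theorem of Gordon, König and Schütt [7] on diagonal operators. We do not give a formula for $\mathcal N(\eta)$ when (R) fails.

Section 2 contains the lower bounds and the necessity of (R), which hold for every Mercer kernel. In Section 3 we show that under (M) every knot set is a norming set up to an error of order $\varepsilon_K(Y)$. This is the only place where the proofs of the main theorems use (M). Section 4 gives the matching upper bounds for covering numbers, Kolmogorov widths and small ball probabilities. Section 5 treats examples, including the Legendre kernels above, and shows that the constant in (M) cannot be allowed to grow.

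The letters $c,C$ denote positive constants that may change from line to line. We write $a\asymp b$ if $ca\le b\le Ca$, and $A\succeq B$ if $A-B$ is positive semidefinite. The integer part of $a$ is $[a]$.

## 2. The lower bound estimates

In this section $K$ is an arbitrary Mercer kernel.

**Theorem 2.1.** *For all $\eta>0$ and $n\ge1$,*

$$\mathcal N(\eta)\ge\Delta(\eta),\qquad e_n\ge\frac{\sigma_n}{2\sqrt n},\qquad d_n\ge\frac{\sigma_{n+1}}{\sqrt{n+1}}, \tag{1}$$

$$\frac{\sigma_n^2}{n}\le\Lambda_n,\qquad \Lambda_{2n}\le\frac{\varepsilon_n^2}{n},\qquad \varepsilon_{8n}\le4\sigma_n. \tag{2}$$

**Theorem 2.2.** *If $\mathcal N(\eta)\le\Delta(c\eta)$ for some $c>0$ and all $\eta>0$, then (R) holds with $L$ depending only on $c$.*

Theorem 2.1 is preparatory. All its inequalities except the last are standard. The last is a variant of the comparisons between sampling and Gelfand widths in [12,13], and knots that maximize a determinant are used for that purpose in [13].

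Both proofs use the following form of restricted invertibility.

**Lemma 2.1.** (i) *If at least half of the eigenvalues of a positive semidefinite $m\times m$ matrix $A$ are at least $a$, then $A$ has a principal submatrix of order $[m/8]$ that is $\succeq (a/8)I$.*

(ii) *If $|Y|\ge8n$, $A_Y$ is invertible, and the diagonal entries of $A_Y^{-1}$ are at most $\delta^{-2}$, then $\sigma_n\ge\delta/4$.*

**Proof.** Spielman and Srivastava [18] proved the following. For a nonzero $m\times m$ matrix $T$ and $0<\theta<1$, there are $[\theta^2\|T\|_{HS}^2/\|T\|^2]$ columns of $T$ whose Gram matrix is $\succeq(1-\theta)^2m^{-1}\|T\|_{HS}^2I$.

In (i) we have $A\succeq a\Pi$ for an orthogonal projection $\Pi$ of rank at least $m/2$. Apply the theorem with $T=\Pi$ and $\theta=1/2$.

In (ii) the trace of $A_Y^{-1}$ is at most $|Y|\delta^{-2}$. Hence at least half of the eigenvalues of $A_Y$ are at least $\delta^2/2$, and (i) applies. □

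**Proof of Theorem 2.1.** Let $|Y|=k\ge1$. The restrictions to $Y$ of the functions in $B_R$ form the image of the Euclidean unit ball under $RA_Y^{1/2}$. A cube of half-side $\eta$ lies in a Euclidean ball of radius $\eta\sqrt k$. By comparing volumes, at least

$$\det\big(R^2A_Y/(k\eta^2)\big)^{1/2} \tag{3}$$

such cubes are needed to cover these restrictions. Thus $\mathcal N(\eta)\ge\Delta(\eta)\ge(\sigma_n/(\eta\sqrt n))^n$, which also gives the bound for $e_n$.

The uniform measure on $Y$ has the eigenvalues of $A_Y/k$, so $\Lambda_n\ge\sigma_n^2/n$. The $n$th Kolmogorov width of $B_1$ in $L^2_\mu$ is $\lambda_{n+1}(\mu)^{1/2}$, so $d_n\ge\Lambda_{n+1}^{1/2}$. This completes (1).

If $V\subset\mathcal H_K$ has dimension at most $m$, Ky Fan's principle gives $\sum_{j>m}\lambda_j(\mu)\le\int\operatorname{dist}(K_x,V)^2d\mu(x)$. Hence

$$\Lambda_{m+n}\le n^{-1}\max_{x\in X}\operatorname{dist}(K_x,V)^2, \tag{4}$$

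and the second inequality in (2) follows.

Finally let $\delta>4\sigma_n$, and let $Y$ maximize $\delta^{-2|Y|}\det A_Y$ among the sets with $|Y|\le8n$. The maximum is at least $1$, so $A_Y$ is invertible. Comparison with $Y\setminus\{y\}$ gives

$$(A_Y^{-1})_{yy}=\det A_{Y\setminus\{y\}}/\det A_Y\le\delta^{-2}.$$

By Lemma 2.1(ii), $|Y|<8n$. We may therefore compare $Y$ with $Y\cup\{x\}$ for $x\notin Y$, and obtain

$$\operatorname{dist}\big(K_x,\operatorname{span}\{K_y:y\in Y\}\big)^2=\det A_{Y\cup\{x\}}/\det A_Y\le\delta^2 .$$

Thus $\varepsilon_{8n}\le\delta$. □

**Proof of Theorem 2.2.** Here $c$ is fixed, and we may assume $c\le1$. Let $n\ge n_0=\lceil72^2/c^2\rceil$ with $\sigma_n>0$. Define $\eta$ by $c\eta=2\sigma_n/\sqrt n$. Let $Y$ attain $\Delta(c\eta)$, and put $k=|Y|$. If $k\ge1$, comparison with $Y\setminus\{y\}$ gives

$$(A_Y^{-1})_{yy}\le\frac{(k-1)^{k-1}}{k^k(c\eta)^2}\le\frac1{k(c\eta)^2}.$$

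If $k\ge8n$, Lemma 2.1(ii) would give $\sigma_n\ge c\eta\sqrt{8n}/4>\sigma_n$. So $k<8n$.

By (3), $B_{1/2}$ contains at least $(c/4)^k\Delta(c\eta)$ functions whose mutual distances on $Y$ exceed $2\eta$. Suppose it also contains $Q$ functions that vanish on $Y$ and whose mutual distances on $X$ exceed $2\eta$. The sums of one function from each family lie in $B_1$ and are more than $2\eta$ apart. The hypothesis therefore gives

$$Q\le(4/c)^{8n}. \tag{5}$$

Now suppose $\sigma_{16Tn}>\sigma_n/2$ for an integer $T\ge1$. Let $K'$ be the kernel of the subspace of functions vanishing on $Y$. Then $K-K'$ has rank less than $8n$. On $16Tn$ knots attaining $\sigma_{16Tn}$, at least half of the eigenvalues of the matrix of $K'$ are thus at least $\sigma_n^2/4$. By Lemma 2.1(i) there are $2Tn$ knots on which the matrix of $K'$ is $\succeq(\sigma_n^2/32)I$.

Every vector of Euclidean norm at most $\sigma_n/12$ on these knots is then interpolated by a function in $B_{1/2}$ that vanishes on $Y$. This applies to the vectors with $h=[c^2n/72^2]$ entries equal to $3\eta$ and all other entries zero. So we can take $Q=\binom{2Tn}{h}\ge T^h$. Since $h\ge c^2n/(2\cdot72^2)$, (5) bounds $T$ in terms of $c$.

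For a larger $T=T(c)$ we therefore have $\sigma_{16Tn}\le\sigma_n/2$ for all $n\ge n_0$, the case $\sigma_n=0$ being trivial. Then (R) holds with $L=16Tn_0$. □

## 3. The norming set estimates

In [16, Lemmas 4.2 and 4.3] the Legendre zeros are shown to be a norming set by Bernstein's inequality, and duality then gives a reproduction formula with bounded weights (see also [21]). Sampling inequalities for Sobolev spaces [22] rest on similar geometric arguments. Under (M) we obtain both conclusions for every knot set.

**Theorem 3.1.** *Let $K$ satisfy (M), and put $\gamma=\log_2M$. There is a constant $C_M$, depending only on $M$, such that for every finite $Y\subset X$ and $0<t\le1$,*

$$\|f\|_\infty\le(1+t)\max_{y\in Y}|f(y)|+C_Mt^{-\gamma}\varepsilon_K(Y)\|f\|_K,\qquad f\in\mathcal H_K. \tag{6}$$

*Moreover, there are functions $u_y\in C(X)$, $y\in Y$, such that for all $x\in X$,*

$$\sum_{y\in Y}|u_y(x)|\le1+t,\qquad\Big\|K_x-\sum_{y\in Y}u_y(x)K_y\Big\|_K\le C_Mt^{-\gamma}\varepsilon_K(Y). \tag{7}$$

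It matters that the factor $1+t$ can be close to $1$, because in Section 4 we compose arbitrarily many of these formulas.

The lemma we need is a case of the smooth functional calculus in differential subalgebras [2,8]. We include its short proof.

**Lemma 3.1.** *Let $K$ satisfy (M), and let $\psi\in C^\infty[-1,1]$ with $\psi(0)=0$. If $f\in\mathcal H_K$ and $\|f\|_\infty\le1$, then $\psi(f)\in\mathcal H_K$ and $\|\psi(f)\|_K\le C(M,\psi)\|f\|_K$.*

**Proof.** Apply (M) to $4gh=(g+h)^2-(g-h)^2$ with $\|g\|_\infty=\|h\|_\infty=1$ and rescale. This gives

$$\|gh\|_K\le M(\|g\|_\infty\|h\|_K+\|h\|_\infty\|g\|_K),\qquad g,h\in\mathcal H_K.$$

Let $T_k$ be the Chebyshev polynomials and $q_k=T_k(f)-T_k(0)$. Then $q_0=0$, $q_1=f$ and $\|q_k\|_\infty\le2$. With $b=[k/2]$ and $a=k-b$, the identity $T_k=2T_aT_b-T_{a-b}$ gives

$$q_k=2q_aq_b+2T_a(0)q_b+2T_b(0)q_a-q_{a-b}.$$

By induction, $\|q_k\|_K\le(8M+5)^m\|f\|_K$ for $k\le2^m$. So these norms grow at most polynomially in $k$. The Chebyshev coefficients $c_k$ of $\psi$ decay faster than every power of $k$. Hence $\psi(f)=\sum_kc_kq_k$ converges absolutely in $\mathcal H_K$, with the stated bound. □

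**Proof of Theorem 3.1.** Fix a smooth $\psi$ that vanishes on $[-1/2,1/2]$ and has $\psi(\pm1)=1$. To prove (6) we may assume $\|f\|_\infty=1$ and $|f|\le(1+t)^{-1}$ on $Y$.

We pass to a power of $f$, as is done for polynomial meshes in [3]. Choose $k=2^m$ with $1/t\le k<2/t$. On $Y$ we have $|f^k|\le(1+kt)^{-1}\le1/2$. Applying (M) $m$ times gives

$$\|f^k\|_K\le M^m\|f\|_K\le Mt^{-\gamma}\|f\|_K .$$

The function $g=\psi(f^k)$ vanishes on $Y$, and it equals $1$ at a point where $|f|=1$. By the definition of $\varepsilon_K(Y)$ and Lemma 3.1,

$$1\le\|g\|_\infty\le\varepsilon_K(Y)\|g\|_K\le C_Mt^{-\gamma}\varepsilon_K(Y)\|f\|_K .$$

This proves (6).

For (7) we may assume that the $K_y$, $y\in Y$, are linearly independent. Indeed, passing to a subset with the same span does not change $\varepsilon_K(Y)$, and we put $u_y=0$ for the discarded knots. Let

$$S=\Big\{\sum_{y\in Y} u_yK_y:\sum_{y\in Y}|u_y|\le1+t\Big\},\qquad b=C_Mt^{-\gamma}\varepsilon_K(Y).$$

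The right side of (6) is the support function of the closed convex set $S+bB_1$. It dominates $\langle f,K_x\rangle_K$, so $K_x\in S+bB_1$. Let $\sum_yu_y(x)K_y$ be the point of $S$ nearest to $K_x$. The nearest point map is continuous, so the $u_y$ are continuous, and they satisfy (7). □

## 4. The upper bound estimates

Let $G$ be the centered Gaussian process on $X$ with covariance $K$. With $Y$ running over the finite subsets of $X$, put

$$\mathcal P(\delta)=\inf_Y\mathbb P\Big(\max_{y\in Y}|G(y)|\le\delta\Big),\qquad\Gamma(\delta)=\sup_Y\det(\delta^{-2}A_Y)^{1/2}.$$

For a separable version of $G$ we have $\mathcal P(\delta)=\mathbb P(\sup_X|G|\le\delta)$.

**Theorem 4.1.** *Let $K$ satisfy (M) and (R). There is $c>0$, depending only on $M$ and $L$, such that*

$$\Delta(\eta/R)\le\mathcal N\big(\overline{I_K(B_R)},\eta\big)\le\Delta(c\eta/R),\qquad\eta,R>0, \tag{8}$$

$$\Gamma(\delta)\le1/\mathcal P(\delta)\le\Gamma(c\delta),\qquad0<\delta\le\sigma_1. \tag{9}$$

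These inequalities bound the covering number and the probability themselves, not only their logarithms. By Theorem 2.2, condition (R) is also necessary for (8).

The next theorem does not assume (R).

**Theorem 4.2.** *Let $K$ satisfy (M), and let $\omega(n)=n^{-s}\ln^\beta(n+1)$ with $s>1/2$ and $\beta\in\mathbb R$. Consider the five sequences*

$$e_n,\qquad d_n,\qquad\Lambda_n^{1/2},\qquad\sigma_n/\sqrt n,\qquad\varepsilon_n/\sqrt n .$$

*If one of them is $O(\omega(n))$, then all are. If one of them is $\asymp\omega(n)$, then all are.*

In the second case the lower bound through $\|A_Y^{-1}\|$ used in [16,25] has the right order for the best knots. Also, the interpolation widths $\varepsilon_n$ exceed the Kolmogorov widths by exactly the order $\sqrt n$ studied in [19].

**Corollary 4.1.** *Let $K$ satisfy (M), and let $0<p<2$. Then $\ln\mathcal N(\eta)=O(\eta^{-p})$ as $\eta\to0$ if and only if $\lambda_n(\mu)=O(n^{-2/p})$ for every probability measure $\mu$ on $X$. The constant in the second condition may depend on $\mu$.*

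**Corollary 4.2.** *Let $K$ satisfy (M), and let $\omega$ be as in Theorem 4.2. Suppose that $\lambda_n(\mu)\asymp\omega(n)^2$ for one probability measure $\mu$ of full support, and that its orthonormal eigenfunctions satisfy $\sum_{j\le n}\phi_j^2\le Cn$ on $X$ for all $n$. Then $e_n\asymp d_n\asymp\omega(n)$.*

The proofs rest on three lemmas. In all three we assume (M), and we fix integers $n\ge1$, $L\ge2$ and a number $\delta>0$ such that

$$\sigma_{nL^j}\le2^{-j}\delta,\qquad j=0,1,2,\dots. \tag{10}$$

The constants in the lemmas depend only on $M$ and $L$.

**Lemma 4.1.** *Let $Z\subset X$ with $|Z|\le n$. There are sets $Y_j\subset X$ and vectors $r_{j,x}\in\mathcal H_K$, for $j\ge0$ and $x\in X$, with*

$$Z\subset Y_0,\qquad|Y_j|\le9nL^j,\qquad\|r_{j,x}\|_K\le b_j:=5C_M(j+2)^{2\gamma}2^{-j}\delta,$$

*such that for every $J\ge1$ and $x\in X$,*

$$K_x=\sum_{y\in Y_0}v_{0,y}(x)K_y+\sum_{j=0}^{J-1}\sum_{y\in Y_{j+1}}v_{j+1,y}(x)\,r_{j,y}+r_{J,x}. \tag{11}$$

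*Here the $v_{j,y}$ are continuous functions, depending on $J$, with $\sum_{y\in Y_j}|v_{j,y}(x)|\le2$.*

**Proof.** By (2) and (10) there are sets $Y_j$ with $|Y_j|\le8nL^j$ and $\varepsilon_K(Y_j)\le5\cdot2^{-j}\delta$. Add $Z$ to $Y_0$. Theorem 3.1 with $t_j=(j+2)^{-2}$ gives

$$K_x=\sum_{y\in Y_j}u_{j,y}(x)K_y+r_{j,x},\qquad\sum_{y\in Y_j}|u_{j,y}(x)|\le1+t_j,\qquad\|r_{j,x}\|_K\le b_j .$$

Start from this formula with $j=J$, expand each $K_y$ by the formula with $j=J-1$, and continue down to $j=0$. The result is (11), with

$$v_{J,y}=u_{J,y},\qquad v_{j,y}(x)=\sum_{z\in Y_{j+1}}v_{j+1,z}(x)\,u_{j,y}(z).$$

The bound on the weights follows from $\prod_{j\ge0}(1+t_j)\le e^{\pi^2/6-1}<2$. □

**Lemma 4.2.** *We have $d_{11n}\le C\delta/\sqrt n$.*

**Proof.** We use the dual form of a theorem of Carl and Pajor [5]. If $S$ is an operator from a Hilbert space into $\ell_\infty^m$ and $k\ge0$, there is a subspace of $\ell_\infty^m$ of dimension at most $k$ that approximates the image of the unit ball within

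$$C\|S\|\Big(\frac{\ln(1+m/(k+1))}{k+1}\Big)^{1/2},$$

where $C$ is absolute.

Apply this to $S_jf=(\langle f,r_{j,y}\rangle_K)_{y\in Y_{j+1}}$ with $k=[2^{-j}n]$. We have $\|S_j\|\le b_j$ and $k+1\ge2^{-j}n$. So we obtain a subspace $E_j$ with error at most $Cb_j\sqrt{2^j(j+1)/n}$.

Let $E\subset C(X)$ be spanned by the $v_{0,y}$ and by the functions $\sum_yz_yv_{j+1,y}$ with $z\in E_j$, $j<J$. Then $\dim E\le9n+2n$. Taking the inner product of (11) with $f\in B_1$, we find

$$\operatorname{dist}_{C(X)}(f,E)\le\frac C{\sqrt n}\sum_{j\ge0}b_j\sqrt{2^j(j+1)}+b_J\le\frac{C\delta}{\sqrt n}+b_J .$$

Let $J\to\infty$. □

The next proof follows the chaining method for small balls of Talagrand [20], after a change of measure that produces the determinant.

**Lemma 4.3.** *Suppose also that $n\ge2$ and $\sigma_{n-1}^2\ge\delta^2/2$. There are a constant $C_1>1$ and a set $Y$ with $n/2\le|Y|\le9n$ such that*

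$$1/\mathcal P(C_1\delta)\le e^{36n}\det(\delta^{-2}A_Y)^{1/2}.$$

**Proof.** Apply Lemma 4.1 with a set $Z$ of $n-1$ knots such that $A_Z\succeq(\delta^2/2)I$. Let $W$ be the isonormal Gaussian process on $\mathcal H_K$, so that we may take $G(x)=W(K_x)$. Put $z_j=\sqrt{2(j+1)\ln(2L)}$, and let $\mathcal E$ be the event that

$$|W(K_y)|\le\delta\quad(y\in Y_0),\qquad|W(r_{j,y})|\le z_jb_j\quad(j\ge0,\ y\in Y_{j+1}).$$

For each $x$ we have $W(r_{J,x})\to0$ almost surely, since $\sum_Jb_J<\infty$. By (11), almost surely on $\mathcal E$,

$$|G(x)|\le2\delta+2\sum_jz_jb_j=:C_1\delta .$$

Hence $\mathcal P(C_1\delta)\ge\mathbb P(\mathcal E)$.

The random variable $F=\exp\big(-\tfrac12\delta^{-2}\sum_{y\in Y_0}G(y)^2\big)$ is at most $1$ and has mean $D^{-1/2}$, where $D=\det(I+\delta^{-2}A_{Y_0})$. Let $\mathbb Q$ be the probability measure with density $D^{1/2}F$ with respect to $\mathbb P$. Then

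$$\mathbb P(\mathcal E)\ge D^{-1/2}\,\mathbb Q(\mathcal E).$$

Under $\mathbb Q$ the process $W$ is centered Gaussian with covariance operator $(I+\delta^{-2}\sum_{y\in Y_0}K_y\otimes K_y)^{-1}$. So $W(r_{j,y})$ has variance at most $b_j^2$. For $y\in Y_0$, the variance of $W(K_y)$ is at most

$$\big\langle(I+\delta^{-2}K_y\otimes K_y)^{-1}K_y,K_y\big\rangle_K\le\delta^2 .$$

Šidák's inequality [17] states that, for a centered Gaussian vector $(\xi_i)$, the probability that $|\xi_i|\le a_i$ for all $i$ is at least the product of the separate probabilities. It extends to countable families by a limit. A standard normal variable $g$ satisfies $\mathbb P(|g|\le1)\ge e^{-1}$ and $\mathbb P(|g|>z)\le e^{-z^2/2}$. Therefore

$$\mathbb Q(\mathcal E)\ge e^{-9n}\prod_{j\ge0}\big(1-(2L)^{-j-1}\big)^{9nL^{j+1}}\ge e^{-27n}.$$

It remains to estimate $D$. Let $\nu_1\ge\dots\ge\nu_m$ be the eigenvalues of $\delta^{-2}A_{Y_0}$, where $m\le9n$, and let $k$ of them be at least $1/2$. Since $Z\subset Y_0$, interlacing gives $k\ge n-1\ge n/2$. The $k$th elementary symmetric function of the $\nu_i$ is the sum of the principal minors of order $k$. Hence

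$$D\le3^m\nu_1\cdots\nu_k\le6^m\max_{Y\subset Y_0,\ |Y|=k}\det(\delta^{-2}A_Y).$$

As $6^{9/2}<e^9$, the lemma follows. □

**Proof of Theorem 4.1.** We may take $R=1$. The left inequality in (8) is in (1). For the left inequality in (9), bound the Gaussian density by its value at the origin. For invertible $A_Y$ this gives

$$\mathcal P(\delta)\le(2\delta/\sqrt{2\pi})^{|Y|}(\det A_Y)^{-1/2}\le\det(\delta^{-2}A_Y)^{-1/2}.$$

Let $0<\delta<\sigma_1$. By (R), $\sigma_n\to0$. Let $n\ge2$ be the least integer with $\sigma_n\le\delta$. Then (R) gives (10), and Lemma 4.3 applies. Since $n\le2|Y|$, we get $1/\mathcal P(C_1\delta)\le\Gamma(e^{-72}\delta)$. This proves (9).

For (8) we use the inequality of Kuelbs and Li [9],

$$\mathcal N(\eta)\le e^{a^2/2}/\mathcal P(a\eta/2),\qquad a,\eta>0. \tag{12}$$

To see it, take a maximal family of functions $f_i\in B_1$ with mutual distances greater than $\eta$, and a finite set on which these distances are attained. The events that $|G-af_i|\le a\eta/2$ on this set are disjoint. By the Cameron–Martin formula and symmetry, each has probability at least $e^{-a^2/2}\mathcal P(a\eta/2)$.

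Let $0<\eta<\sigma_1$. Let $n\ge2$ be the least integer with $\sigma_n\le\eta\sqrt n$, and put $\delta=\eta\sqrt n$. Again (10) holds, and $\sigma_{n-1}^2>(n-1)\eta^2\ge\delta^2/2$. Take $Y$ from Lemma 4.3, put $k=|Y|$, and use (12) with $a=\sqrt n$. Since $n/2\le k\le9n$,

$$\mathcal N(2C_1\eta)\le e^{37n}\det\Big(\frac{A_Y}{n\eta^2}\Big)^{1/2}\le(3e^{74})^k\det\Big(\frac{A_Y}{k\eta^2}\Big)^{1/2}\le\Delta\Big(\frac{\eta}{3e^{74}}\Big).$$

For $\eta\ge\sigma_1$ the resulting inequality is trivial, because $\mathcal N(2C_1\eta)=1$. This proves (8). □

**Proof of Theorem 4.2.** All five sequences are nonincreasing, and $\omega(m)\asymp\omega(n)$ for $n\le m\le 2n$. By (2), both assertions hold among the last three sequences. By (1), an upper bound of order $\omega(n)$ for $e_n$ or $d_n$ passes to $\sigma_n/\sqrt n$, and a lower bound of that order for $\sigma_n/\sqrt n$ passes to $e_n$ and $d_n$.

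In every case we may thus assume $\sigma_n\le a\,w(n)$ for all $n$, where $w(n)=\sqrt n\,\omega(n)$ and $a>0$. Write $\sigma_n=\theta_n^2\,a\,w(n)$ with $0\le\theta_n\le1$. Since $s>1/2$, there is an integer $L\ge2$ with $w(Ln)\le w(n)/4$ for all $n$. Hence

$$\sigma_{nL^j}\le\min\{\theta_n^2,4^{-j}\}\,a\,w(n)\le2^{-j}\theta_n\,a\,w(n).$$

Lemma 4.2, applied with every $\delta>\theta_n a\,w(n)$, gives

$$d_{11n}\le C\theta_n\,\omega(n). \tag{13}$$

Thus $d_n=O(\omega(n))$. Carl's inequality [4],

$$n^{2s}e_n\le C_s\max_{1\le k\le n}k^{2s}d_{k-1}, \tag{14}$$

then gives $e_n=O(\omega(n))$. This proves the first assertion.

If $d_n\asymp\omega(n)$, then (13) shows that $\theta_n$ is bounded away from zero, so $\sigma_n/\sqrt n\asymp\omega(n)$.

If $e_n\asymp\omega(n)$, apply (14) at the index $Tn$ and split the maximum at $k=n$. This gives

$$\omega(Tn)\le C\max\{T^{-2s}\omega(n),\,d_n\},$$

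with $C$ independent of $T$ and $n$. As $T\to\infty$, the ratio $T^{2s}\omega(Tn)/\omega(n)$ tends to infinity uniformly in $n$. For a large fixed $T$ the maximum must therefore be $d_n$. So $d_n\asymp\omega(n)$, which is the case just treated. □

**Proof of Corollary 4.1.** The first condition means $e_n=O(n^{-1/p})$. By Theorem 4.2 this is equivalent to $\Lambda_n=O(n^{-2/p})$, which implies the second condition.

If the bound for $\Lambda_n$ fails, choose probability measures $\mu_k$ with $\sup_nn^{2/p}\lambda_n(\mu_k)\ge4^k$. The measure $\mu=\sum_{k\ge1}2^{-k}\mu_k$ has $\lambda_n(\mu)\ge2^{-k}\lambda_n(\mu_k)$ for all $k$ and $n$. So the second condition fails for $\mu$. □

**Proof of Corollary 4.2.** Let $V$ be the span of $\phi_1,\dots,\phi_n$. By Mercer's theorem,

$$\operatorname{dist}(K_x,V)^2=\sum_{j>n}\lambda_j(\mu)\phi_j(x)^2\le C\sum_{i\ge0}2^in\,\omega(2^in)^2\le Cn\,\omega(n)^2 .$$

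Now (4) and $\Lambda_n\ge\lambda_n(\mu)$ give $\Lambda_n\asymp\omega(n)^2$, and Theorem 4.2 applies. □

## 5. Some particular Mercer kernels

Let $\mu$ be a probability measure on $X$. Let $(\tau_a)$ be a jointly measurable family of maps of $X$ that preserve $\mu$, indexed by a space with a $\sigma$-finite measure $\rho$. For an integer $m\ge1$ put

$$D_af=f\circ\tau_a-f,\qquad\|f\|_*^2=\|f\|_{L^2_\mu}^2+\int\|D_a^mf\|_{L^2_\mu}^2\,d\rho(a).$$

The classical Gagliardo–Nirenberg argument applies to all these norms.

**Theorem 5.1.** *For $f\in C(X)$ we have $\|f^2\|_*\le C_m\|f\|_\infty\|f\|_*$, where $C_m$ depends only on $m$.*

**Corollary 5.1.** *Let $X$ be a compact metrizable abelian group, $\rho$ a $\sigma$-finite Borel measure on $X$, and $m\ge1$ an integer. For each character $\chi$ let*

$$\Psi(\chi)=1+\int|\chi(a)-1|^{2m}d\rho(a).$$

*Suppose that $\Psi$ is finite and that the nonincreasing rearrangement of $1/\Psi$ is $\asymp\omega(n)^2$, with $\omega$ as in Theorem 4.2. Then the kernel $K(x,y)=\sum_\chi\chi(x-y)/\Psi(\chi)$ has $e_n\asymp d_n\asymp\omega(n)$.*

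Here $\rho$ may be singular or anisotropic, and $\Psi$ need not be monotone in any sense.

**Corollary 5.2.** *Let $P_l$ be the Legendre polynomials on $[0,1]$ with $P_l(1)=1$, let $\alpha>1$, and let $K(x,y)=\sum_{l\ge0}(1+l)^{-\alpha}P_l(x)P_l(y)$. Then (M) and (R) hold, and as $R/\eta\to\infty$,*

$$\ln\mathcal N\big(\overline{I_K(B_R)},\eta\big)\asymp(R/\eta)^{2/(\alpha+1)} .$$

Thus the lower bound in [16] has the true order. We include this as an illustration, since methods specific to weighted Sobolev classes can also be used for this kernel.

Our last theorem shows that (M) cannot be weakened by any unbounded factor.

**Theorem 5.2.** *Let $s>1/2$, and let $\mathcal M:(0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There is a Mercer kernel on a countable compact metric space such that*

$$\|f^2\|_K\le\mathcal M\big(\|f\|_K/\|f\|_\infty\big)\,\|f\|_\infty\|f\|_K,\qquad0\ne f\in\mathcal H_K, \tag{15}$$

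*and $\sigma_n\asymp n^{1/2-s}$, but $\limsup_nn^se_n=\infty$. This kernel satisfies (R), while (8) and the equivalence in Corollary 4.1 with $p=1/s$ both fail.*

**Proof of Theorem 5.1.** Fix $a$, and write $\tau=\tau_a$ and $D=D_a$. Let $N_k$ be the norm of $D^kf$ in $L_\mu^{2m/k}$, with $N_0=\|f\|_\infty$.

Let $1\le k<m$, and put $p=2m/k$, $g=D^{k-1}f$, $u=Dg$ and $v=|u|^{p-2}u$. Since $\int D(vg)\,d\mu=0$,

$$N_k^p=\int v\,Dg\,d\mu=-\int(g\circ\tau)\,Dv\,d\mu .$$

We have $|Dv|\le(p-1)(|u|^{p-2}+|u\circ\tau|^{p-2})|Du|$. Hölder's inequality therefore gives $N_k^2\le4mN_{k-1}N_{k+1}$. So the sequence $(4m)^{k^2/2}N_k$ is log-convex, and

$$N_k\le C_mN_0^{1-k/m}N_m^{k/m}.$$

By the Leibniz formula

$$D^m(f^2)=\sum_{k=0}^m\binom mk(D^kf)\,\big((D^{m-k}f)\circ\tau^k\big)$$

and Hölder's inequality, $\|D^m(f^2)\|_{L^2_\mu}\le\sum_k\binom mkN_kN_{m-k}\le C_mN_0N_m$. Square this, integrate over $a$, and add the evident bound for $\|f^2\|^2_{L^2_\mu}$. □

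**Proof of Corollary 5.1.** Let $\mu$ be the Haar measure and $\tau_a$ the translation by $a$. By Parseval's identity, $\mathcal H_K=\{f\in C(X):\|f\|_*<\infty\}$ and $\|f\|_K=\|f\|_*$. So (M) holds by Theorem 5.1. The real eigenfunctions can be chosen bounded by $\sqrt2$, and Corollary 4.2 applies. □

**Proof of Corollary 5.2.** We first verify (M). On the sphere $S^2$, let $\tau_a$ be the rotation through an angle $\theta\in(0,\pi)$ about an axis. Let $\rho$ be the product of the uniform measure on the axes and $\theta^{-\alpha-2}d\theta$, and take $2m>\alpha+1$.

A rotation through $\theta$ acts on the spherical harmonics of degree $l$ with eigenvalues $e^{ik\theta}$, $|k|\le l$. By Schur's lemma, $\|\cdot\|_*^2$ weights the squared $L^2$ norm of the component of degree $l$ by

$$1+\frac1{2l+1}\sum_{|k|\le l}\int_0^\pi|e^{ik\theta}-1|^{2m}\theta^{-\alpha-2}d\theta\asymp(1+l)^{\alpha+1}.$$

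For $f\in C[0,1]$ with Legendre series $\sum_lc_lP_l$, put $F(\xi)=f((1+\xi_3)/2)$. Then $\|F\|_*^2\asymp\sum_l(1+l)^\alpha c_l^2=\|f\|_K^2$. So Theorem 5.1 gives (M).

Next we show that $\Lambda_n\asymp n^{-\alpha-1}$. Lebesgue measure gives the lower bound. For the upper bound let $n\ge2$, fix $1<b<\alpha$, and put $n_j=2^jn$ and $h_j=2^{-bj}$. Let $J$ be the least integer with $2^{J(\alpha-1)}\ge n$.

The part of $K_x$ with $l<n$ lies in a fixed space of dimension $n$. Since $|P_l|\le1$, the part with $l\ge n_J$ has squared norm at most $Cn^{-\alpha}$. The rest is the sum of the orthogonal blocks

$$K^j_x=\sum_{n_j\le l<2n_j}(1+l)^{-\alpha}P_l(x)P_l,\qquad 0\le j<J .$$

If $\min\{x,1-x\}\ge h_j^2$, Bernstein's inequality $P_l(x)^2\le\big(\pi l\sqrt{x(1-x)}\big)^{-1}$ gives $\|K^j_x\|_K^2\le Cn_j^{-\alpha}/h_j$.

If $x\le h_j^2$ and $l<2n_j$, the term of degree $k\ge1$ in $P_l(x)$ has modulus

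$$\binom lk\binom{l+k}kx^k\le(2elh_j/k)^{2k}.$$

This is at most $4^{-k}$ for $k\ge k_j:=\lceil22n_jh_j+\log_2n_j\rceil$. Discarding these terms changes $P_l(x)$ by at most $2n_j^{-2}$. So $K^j_x$ has squared distance at most $Cn_j^{-\alpha}$ from a fixed subspace of the block of dimension at most $k_j$. The case $1-x\le h_j^2$ is symmetric.

These subspaces together span a space $V$ with

$$\dim V\le n+2\sum_{j<J}k_j\le Cn,\qquad\operatorname{dist}(K_x,V)^2\le Cn^{-\alpha}\sum_{j\ge0}2^{-(\alpha-b)j}\le Cn^{-\alpha}.$$

By (4), $\Lambda_n=O(n^{-\alpha-1})$. Theorem 4.2 now gives $e_n\asymp n^{-(\alpha+1)/2}$ and $\sigma_n\asymp n^{-\alpha/2}$. The first relation is the assertion on covering numbers, and the second implies (R). □

**Proof of Theorem 5.2.** Put $r=s-1/2$. On the cube $\{-1,1\}^m$ consider the kernel

$$k_m(x,y)=m^{-1}x\cdot y+4^{-mr}\mathbf 1_{x=y}.$$

Its space consists of all functions on this finite set, so it satisfies (M) with some constant $M_m\ge1$. This constant is unchanged when we multiply the kernel by a positive number or take an orthogonal sum of copies.

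For $m\ge1$ let $X_m$ consist of $n_m$ disjoint copies of the cube. Each copy carries the kernel $\delta_m^2k_m$, where $N_m=mn_m$ and $\delta_m=N_m^{-r}$. Choose the $n_m$ successively so large that

$$N_m\ge\sum_{1\le i<m}|X_i|,\qquad\mathcal M\big(1/(2\delta_mM_m)\big)\ge M_m .$$

Let $X_0=\{1,2,\dots\}$ carry the diagonal kernel $K(i,i)=i^{-2r}$, which satisfies (M) with constant $1$. Let $X$ be the one-point compactification of the disjoint union of all the $X_m$. Set $K=0$ on all pairs where it is not yet defined. Then $K$ is a Mercer kernel.

To prove (15), put $u=\|f\|_K/\|f\|_\infty$. On $X_m$, $m\ge1$, we have $|f|\le\min\{1,2\delta_mu\}\|f\|_\infty$. By the choice of $n_m$,

$$M_m\min\{1,2\delta_mu\}\le\mathcal M(u).$$

Applying (M) on each $X_m$ and summing the squares gives (15).

The set $X_0$ shows that $\sigma_n\ge n^{-r}$. Conversely, suppose $A_Y\succeq t^2I$ with $t>0$. Then $|Y\cap X_0|\le t^{-1/r}$. Let $m\ge1$ be the largest index for which $Y$ meets $X_m$, if there is one. Then $t\le2\delta_m$, so $N_m\le(2/t)^{1/r}$. The sets $X_i$ with $1\le i<m$ contain at most $N_m$ points in total. If $|Y\cap X_m|>N_m$, then $t\le2^{-mr}\delta_m$, because the linear part of the kernel on $X_m$ has rank $N_m$. In that case $|X_m|\le2^mN_m\le t^{-1/r}$. In all cases $|Y|\le3(2/t)^{1/r}$. Hence $\sigma_n\asymp n^{-r}$, and (R) holds.

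Now let $c_1,\dots,c_{n_m}\in\mathbb R^m$ with $\sum_i\|c_i\|_2^2\le1$. The function equal to $\delta_mm^{-1/2}c_i\cdot x$ on the $i$th cube of $X_m$, and to zero elsewhere, lies in $B_1$. Its uniform norm is $\delta_mm^{-1/2}\max_i\|c_i\|_1$.

With $N=N_m$, the Euclidean unit ball of $\mathbb R^N$ has volume at least $(2/\sqrt N)^N$. The set $\{\max_i\|c_i\|_1\le a\}$ has volume at most $(2ea/m)^N$. If $\mathcal N(\eta)\le2^N$, the first set is covered by $2^N$ translates of the second with $a=2\eta\sqrt m/\delta_m$. Comparing volumes gives

$$e_{N_m}\ge\frac{\sqrt m}{4e}\,N_m^{-s}.$$

So $\limsup_n n^se_n=\infty$, and $\ln\mathcal N(\eta)$ is not $O(\eta^{-1/s})$. On the other hand, (2) gives $\Lambda_n=O(n^{-2s})$, and hence

$$\ln\Delta(\eta)\le\sum_n\ln\max\{1,\Lambda_n^{1/2}/\eta\}=O(\eta^{-1/s}).$$

This proves the last assertion. □
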